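# Linear Sample Complexity of Interventional Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) seeks to recover $n$ latent causal variables and their graph from transformed observations. For nonparametric mechanisms, linear mixing, and one soft intervention per node, Acartürk, Varıcı, Shanmugam, and Tajer recover the graph up to ancestors from $O((\frac{n}{\eta^*}\log\frac n\delta)^4)$ samples per environment. Here $\delta$ is the error probability and $\eta^*$ is an eigenvalue that can be exponentially small in $n$. This paper first improves their bounds under unchanged hypotheses. It then shows that $O(n+\log\frac1\delta)$ samples suffice for regular sparse models of any depth, under either of two local conditions on the interventions. This order is optimal under one of the two conditions, and without either condition $\Omega(4^n)$ samples can be necessary. In high dimensions, every latent variable is also recovered to accuracy $\epsilon$, up to mixing with its parents, from $O(\epsilon^{-2}(n\log\frac1\epsilon+\log\frac1\delta))$ samples. This is optimal up to the factor $\log\frac1\epsilon$.

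## 1 Introduction

Many high-dimensional measurements are driven by hidden variables that influence one another. CRL models them as a vector $Z\in\mathbb R^n$ that factorizes over a directed acyclic graph (DAG) $\mathcal G$, and aims to learn $Z$ and $\mathcal G$ from observations. When the observations are $X=GZ$ for an unknown matrix $G$, one soft intervention per node identifies the ancestral relations and each variable up to mixing with its parents [1, 2].

Acartürk et al. [1] proved the first finite-sample version of this statement. Their graph algorithm needs score estimates with error of order $\eta^*/n$, where $\eta^*$ is the smallest nonzero eigenvalue among $2^n$ matrices. In their experiments, $\eta^*$ decays exponentially in $n$. This leaves open whether large latent graphs can be learned from a moderate number of samples. We answer this question as follows.

- **Improved guarantees under the same hypotheses:** Graph recovery tolerates score errors at least $\sqrt n$ times larger than in [1], and variable recovery needs no dependence on $\eta^*$ (Theorems 1 and 2).
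- **Latent graph recovery:** Consider regular sparse models in which every intervention shifts the mean of its target, or in which every score difference dominates the Fisher information of the target's mechanism. Then $O(n+\log\frac1\delta)$ samples suffice (Theorem 3).
- **Latent variables recovery:** For the same models, the sample size is linear in $n$ and, for large $n$, nearly quadratic in $1/\epsilon$. The remaining mixing with parents is guaranteed to be invertible (Theorem 4).
- **Lower bounds:** These rates are optimal in the sense of Theorem 5. If the condition on the interventions is dropped, every algorithm needs $\Omega(4^n)$ samples in the worst case (Theorem 6).

**Methodology.** We replace rank tests by a search for directions along which one likelihood ratio varies while each of the others is nearly constant. The main step is to show that errors in this search do not accumulate along the graph. Under the first condition, mean shifts supply the directions. Under the second, the Cramér–Rao inequality gives a depth-free eigenvalue bound, which we localize to boundedly many environments. Constant accuracy per environment then suffices, and it costs $O(n)$ samples.

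**Related work.** Identifiability under soft interventions is studied in [2–5], and Lemma 1 and the null space identities below come from [2]. The closest finite-sample result is [1]. Lee, Jin, and Aragam [6] obtain parametric rates from few environments, for linear mechanisms and interventions that zero out their targets. Cao et al. [7] give finite-sample guarantees from paired observations. Neither covers unpaired soft interventions on nonparametric mechanisms.

We borrow several tools. These are the invariance of non-descendants [4, 8], constraints in the style of the Dantzig selector [9], polynomial approximation of sparse inverses [10], and classification between environments [5]. Gradient outer products and integration by parts are standard for multi-index models [11–13].

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{p_X}$ for the $L^2$ norm under the observational law. The vectors $e_i$ form the standard basis, and $V_i$ is row $i$ of a matrix $V$. Parents, ancestors, and descendants are $\mathrm{pa},\mathrm{an},\mathrm{de}$, and a bar adds the node itself.

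A set $A$ is *ancestral* if it contains the parents of its members. A *sink* of $A$ is a member with no child in $A$. An edge $k\to j$ is *reduced* if no other parent of $j$ is a descendant of $k$. The reduced edges generate the transitive closure. If $k$ is a non-sink of an ancestral set, the edge to its earliest child in that set is reduced.

## 2 Finite-sample data-generation process

**Latent causal model and interventions.** We use the model of [1]. In environment $0$, the vector $Z=Z^0$ has density $p(z)=\prod_i p_i(z_i\mid z_{\mathrm{pa}(i)})$. Environment $m\in[n]$ replaces $p_m$ by a different conditional density $q_m(z_m\mid z_{\mathrm{pa}(m)})$ and produces $Z^m$. All these densities are positive and continuously differentiable. Nodes are named after the environments that target them, so the labels reveal nothing about $\mathcal G$.

**Transformation and data.** We observe $N$ samples of $X^m=GZ^m$ from each environment, all independent. The matrix $G\in\mathbb R^{d\times n}$ has full column rank. Since $n$ samples span its range almost surely, we pass to orthonormal coordinates on the range and take $d=n\ge2$. Expectations refer to environment $0$ unless stated otherwise.

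**Score differences.** Let $r_m=q_m/p_m$ and $f_m=r_m/(1+r_m)$, viewed as functions of either $z$ or $x=Gz$. The score difference is $d^m=\nabla_x\log r_m$. The following assumption is in force throughout.

**Assumption 1** ([1, 2]). *For $k\in\mathrm{pa}(m)$, the function $\partial_{z_k}\log r_m$ is not a constant multiple of $\partial_{z_m}\log r_m$.*

Define the correlation matrices, assumed finite,
$$R^m=\mathbb E\big[\omega_m^2\,d^m(d^m)^\top\big],\qquad S^m=G^\top R^mG .$$
Theorems 1 and 2 use the *plain* weights $\omega_m=1$ of [1]. The other theorems use the *posterior* weights $\omega_m=f_m(1-f_m)$, for which $R^m=\mathbb E[\nabla_x f_m\nabla_x f_m^\top]$.

Let $\lambda$ be the minimum of all entries $S^m_{mm}$ and of all eigenvalues of the $\{k,j\}$ principal blocks of $S^j$ over reduced edges $k\to j$. Lemma 1 shows that $\lambda>0$.

**Regular models.** Fix integers $s\ge2$ and $K\ge\Delta\ge3$. The symbols $c,C$ denote positive constants that depend only on these integers and may change between occurrences.

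**Assumption 2.**

*(a) $|\overline{\mathrm{pa}}(m)|\le\Delta$ for all $m$, and $\|G\|,\|G^{-1}\|\le K$.*

*(b) For all unit vectors $v$, all $q\ge1$, and $0\le m\le n$, we have $\|v^\top Z^m\|_{L^q}\le Kq^3$ and $\|v^\top\nabla\log p(Z)\|_{L^4}\le K$.*

*(c) As a function of $u=z_{\overline{\mathrm{pa}}(m)}$, each $f_m$ has continuous partial derivatives of orders $1,\dots,s$ bounded by $K(1+\|u\|)^K$.*

*(d) With posterior weights, $\lambda\ge1/K$.*

Let $\mathcal C_n$ be the class of models satisfying Assumptions 1 and 2. Its subclasses $\mathcal C_n^{\rm M}$ and $\mathcal C_n^{\rm F}$ are defined by the following conditions, respectively.

- **(M) Mean shift.** $|\mathbb EZ^m_m-\mathbb EZ_m|\ge1/K$ for all $m\in[n]$.
- **(F) Fisher domination.** Every node $m$ has at most $K$ children, and $S^m\succeq J^m/K$, where $J^m=\mathbb E[\nabla_z\log p_m\nabla_z\log p_m^\top]$ is finite.

Each inequality involves only one node and its parents. The inequality in (F) holds for some $K$ whenever $J^m$ is finite and $S^m$ has full rank on $\overline{\mathrm{pa}}(m)$.

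It also holds for some $K$ for every linear Gaussian pair $p_m\neq q_m$. Indeed, if $\xi,\tilde\xi$ are the standardized residuals, then $\partial_v\log r_m=\xi\,\partial_v\xi-\tilde\xi\,\partial_v\tilde\xi$. If this vanishes identically while $\partial_v\xi\ne0$, then $\tilde\xi=\pm\xi$ and $q_m=p_m$. Hence $\mathrm{null}(S^m)\subseteq\mathrm{null}(J^m)$.

## 3 Finite-sample identifiability objectives

**Definition 1** ([1]). An estimator achieves *$\delta$-PAC graph recovery* if, with probability at least $1-\delta$, its transitive closure is isomorphic to that of $\mathcal G$.

For an encoder $H$ with unit rows, write $HG=C_{\rm pa}+C_{\rm err}$, where $C_{\rm pa}$ keeps the entries $(m,i)$ with $i\in\overline{\mathrm{pa}}(m)$. The estimated variables are $HX=(C_{\rm pa}+C_{\rm err})Z$.

**Definition 2** ([1]). $H$ achieves *$(\epsilon,\delta)$-PAC variables recovery* if $\|C_{\rm err}\|\le\epsilon$ with probability at least $1-\delta$.

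This definition permits a singular $C_{\rm pa}$, so the estimate of a variable may consist of its parents alone. The next definition excludes that outcome.

**Definition 3.** $H$ achieves *$(\epsilon,\delta)$-PAC nodewise recovery* if, with probability at least $1-\delta$, every $m$ satisfies $(C_{\rm pa})_{mm}\ne0$ and $\|(C_{\rm err})_m\|\le\epsilon|(C_{\rm pa})_{mm}|$.

Nodewise recovery at accuracy $\epsilon/(\sqrt n\|G\|)$ implies Definition 2.

**Noisy score model.** For a generic estimator $\hat d^m$, let $N(\zeta,\delta)$ be a sample size that ensures $\max_m\|\hat d^m-d^m\|_{p_X}\le\zeta$ with probability $1-\delta$. As in [1], the generic results take $\hat R^m=\mathbb E[\hat d^m(\hat d^m)^\top]$ as given. Theorems 3 and 4 compute everything from samples.

## 4 Finite-sample CRL algorithms

The algorithms rest on the following structure.

**Lemma 1** ([2]). *With either choice of weights, $S^m$ vanishes outside $\overline{\mathrm{pa}}(m)\times\overline{\mathrm{pa}}(m)$ and $S^m_{mm}>0$. For $k\in\mathrm{pa}(m)$, its $\{k,m\}$ principal block is positive definite.*

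A *probe* is a matrix $W\in\mathbb R^{n\times n}$ with $\|W\|_F\le1$. A unit vector is regarded as a probe by adding zero columns. Define
$$\sigma_m(W)=\sqrt{\mathrm{tr}(W^\top R^mW)},$$
$$\Phi_{A,k}(t)=\max\{\sigma_k(W):\ \|W\|_F\le1,\ \sigma_m(W)\le t\ \text{ for all }m\in A\setminus\{k\}\}.$$
Hats denote the same quantities computed from positive semidefinite estimates $\hat R^m$. The square of $\hat\Phi_{A,k}(t)$ is the value of a semidefinite program in $WW^\top$.

**Algorithm 1 – Graph estimation by pruning.** The inputs are thresholds $a,\tau$. For each node $j$:

1. Set $A=[n]$.
2. While some $k\in A\setminus\{j\}$ has $\hat\Phi_{A,k}(\tau/2)>3a/4$, delete one such $k$.
3. Report $A$ as the estimate of $\overline{\mathrm{an}}(j)$.

**Algorithm 2 – Graph estimation from mean shifts.** Let $\mu_k=\mathbb EX^k-\mathbb EX^0$ and $w_k=\mu_k/\|\mu_k\|$. The inputs are unit estimates $\hat w_k$ and a threshold $b$.

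1. For $j\ne k$, draw $k\to j$ if $\hat\sigma_j(\hat w_k)>b/2$.
2. Return the transitive closure.

**Algorithm 3 – Inverse transform estimation.** For each node $k$:

1. After Algorithm 1, let $W^{(k)}$ attain $\hat\Phi_{A,k}(\tau/2)$, where $A$ is the estimate of $\overline{\mathrm{an}}(k)$. After Algorithm 2, let $W^{(k)}=\hat w_k$.
2. Set row $k$ of $H$ to a top left singular vector of $\hat R^kW^{(k)}$.

## 5 Sample complexity analysis

**Threshold selection.** Call a pair $(a,\tau)$ with $0<\tau\le a/2$ *admissible* if, for every ancestral $A$ and $k\in A$,
$$\Phi_{A,k}(0)\ge a\ \text{ when $k$ is a sink of $A$},\qquad \Phi_{A,k}(\tau)\le a/2\ \text{ otherwise}.$$
With plain weights, the constants of [1] are $\beta=(4\max_m\|d^m\|_{p_X})^{-1}$ and $\eta^*$, the smallest nonzero eigenvalue of $\sum_{m\in\mathcal M}R^m$ over all $\mathcal M\subseteq[n]$. Put
$$a_*=\max\Big\{\min_k\frac{\sqrt{S^k_{kk}}}{\|Ge_k\|},\ \sqrt{\eta^*}\Big\},\qquad \tau_*=2\beta a_*\sqrt{\eta^*/n}.$$
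The first term in $a_*$ measures the strength of individual interventions.

**Theorem 1** (Sample complexity – Graph). *For any admissible $(a,\tau)$, Algorithm 1 achieves $\delta$-PAC graph recovery from $N(\tau/3,\delta)$ samples. The pair $(a_*,\tau_*)$ is always admissible.*

**Theorem 2** (Sample complexity – Variables). *Let row $m$ of $H$ be a top eigenvector of $\hat R^m$. Then $(\epsilon,\delta)$-PAC variables recovery is achieved with sample size*
$$N\Big(\frac{a_*}2\min\Big\{\frac{\epsilon}{\sqrt n\|G\|},1\Big\},\ \delta\Big).$$

Theorem 1 of [1] requires score error at most $\beta\eta^*/(2n)$, and $\tau_*/3$ is at least $\sqrt n$ times larger. With the kernel estimator of [1], where $N(\zeta,\delta)=O((\zeta^{-1}\log\frac n\delta)^4)$, the factor $(n/\eta^*)^4$ becomes $(n/\eta^*)^2a_*^{-4}$. Theorem 2 of [1] has at best $\beta\eta^*\le a_*/4$ in place of $a_*$.

**Multi-index estimator.** On $\mathcal C_n^{\rm M}$ and $\mathcal C_n^{\rm F}$, we will show that the tolerated error does not depend on $n$. The next lemma gives the cost of reaching a prescribed error. For $\epsilon\le1/3$, define
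$$N_0(\epsilon,\delta)=\frac C{\epsilon^2}\Big(n\log\frac1\epsilon+\epsilon^{-\Delta/s}\log^C\frac1\epsilon+\log\frac1\delta\Big).$$

**Lemma 2.** *On $\mathcal C_n$, with posterior weights, $N_0(\epsilon,\delta)$ samples yield positive semidefinite $\hat R^m$ such that $\max_m\|\hat R^m-R^m\|\le\epsilon$ with probability at least $1-\delta$.*

This leads to our main results.

**Theorem 3** (Linear sample complexity – Graph). *With suitable thresholds depending only on $K,\Delta,s$, Algorithm 1 on $\mathcal C_n^{\rm F}$ and Algorithm 2 on $\mathcal C_n^{\rm M}$ achieve $\delta$-PAC graph recovery from*
$$C\big(n+\log(1/\delta)\big)$$
*samples per environment.*

**Theorem 4** (Linear sample complexity – Variables). *On each of $\mathcal C_n^{\rm F}$ and $\mathcal C_n^{\rm M}$, Algorithm 3 achieves $(\epsilon,\delta)$-PAC nodewise recovery from $N_0(\epsilon,\delta)$ samples per environment. On the same event, $|(C_{\rm pa})_{mm}|\ge c$ for all $m$.*

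When $n\ge\epsilon^{-\Delta/s}\log^C\frac1\epsilon$, this sample size is $O(\epsilon^{-2}(n\log\frac1\epsilon+\log\frac1\delta))$. By comparison, $\mathcal C_n^{\rm F}$ contains models with $\eta^*=O(2^{-n})$ (Appendix E.1). On these, the theorems of [1] require exponentially accurate scores.

The estimator of Lemma 2 searches an exponentially large set. More samples allow this search to be avoided.

**Proposition 1** (Polynomial time). *Replace $Kq^3$ by $K\sqrt q$ in Assumption 2(b), and fix $K,\Delta,s,\epsilon$. Then the conclusions of Theorems 3 and 4 are attainable with a number of samples and arithmetic operations polynomial in $n/\delta$.*

## 6 Lower bounds

The following results apply to all estimators. Assume that $K$ exceeds a constant depending only on $s$, and that $\epsilon,\delta\le1/10$.

**Theorem 5** (Optimality).

*(i) Uniform $\delta$-PAC graph recovery on $\mathcal C_n^{\rm F}$ requires $N\ge c(n+\log\frac1\delta)$.*

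*(ii) Uniform $(\epsilon,\delta)$-PAC nodewise recovery on $\mathcal C_n^{\rm F}\cap\mathcal C_n^{\rm M}$ requires $N\ge c\epsilon^{-2}(n+\log\frac1\delta)$.*

Thus the minimax sample complexity of graph recovery on $\mathcal C_n^{\rm F}$ is $\Theta(n+\log\frac1\delta)$. Regularity alone does not permit such a bound.

**Theorem 6** (Necessity of a further condition). *For $n\ge5$, uniform $\delta$-PAC graph recovery on $\mathcal C_n$ requires $N\ge c\,4^n\log\frac1\delta$. This holds even when every node has at most two parents and two children.*

## 7 Conclusion

For linearly mixed nonparametric models, graph recovery can require exponentially many samples even when the graph is sparse and all local margins are constant. Either of two local conditions reduces the cost to linear in $n$.

Several questions remain open. We do not have an algorithm that uses both $O(n)$ samples and polynomial time, and our constants grow quickly with $K$. We do not claim optimality for graph recovery on $\mathcal C_n^{\rm M}$, for the term $\epsilon^{-\Delta/s}$, or for the spectral norm criterion of Definition 2.

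# Appendices

## A Proof structure

Appendix B establishes population margins, and Appendix C shows that they survive bounded noise. Appendix D proves the sample complexity upper bounds, and Appendix E the lower bounds.

We repeatedly use the following fact. If $g$ is continuously differentiable on a Euclidean space and both $g$ and $\partial_vg$ are integrable, then
$$\int\partial_vg=0. \tag{1}$$

## B Guarantees in the infinite-sample regime

### B.1 Proof of Lemma 1

Since $G^\top d^m=\nabla_z\log r_m$, the matrix $S^m$ is the Gram matrix of the continuous functions $\omega_m\partial_{z_i}\log r_m$ under a positive density. These functions vanish for $i\notin\overline{\mathrm{pa}}(m)$. If the function with $i=m$ vanished, integrating $q_m=r_mp_m$ over $z_m$ would give $r_m=1$. Assumption 1 now gives the last claim. ∎

For a probe $W$, we always write $V=G^{-1}W$. Then $\sigma_m(W)=\|(S^m)^{1/2}V\|_F$, which involves only the rows in $\overline{\mathrm{pa}}(m)$. For a reduced edge $k\to j$,
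$$V_i=0\ \text{ for all }i\in\mathrm{pa}(j)\setminus\{k\}\quad\Longrightarrow\quad\sigma_j(W)\ge\sqrt\lambda\,\|V_k\|. \tag{2}$$
If $k$ is a sink of $A$, the probe $Ge_k/\|Ge_k\|$ gives
$$\Phi_{A,k}(0)\ge\sqrt{S^k_{kk}}\big/\|Ge_k\|. \tag{3}$$

### B.2 A margin for every model

**Lemma 3.** *With plain weights, $(a_*,\tau_*)$ is admissible.*

*Proof.* We have $\sqrt{\eta^*}\le\|R^k\|^{1/2}\le1/(4\beta)$, so $\tau_*\le a_*/2$. Write $R^A=\sum_{m\in A}R^m$. For ancestral $A$, Lemma 1 and induction along a causal order give
$$\mathrm{null}(R^A)=\mathcal N_A:=\{w:(G^{-1}w)_i=0\text{ for all }i\in A\}.$$

Suppose $k$ is a sink, so that $A\setminus\{k\}$ is ancestral. Take a unit vector $w\in\mathcal N_{A\setminus\{k\}}\cap\mathcal N_A^\perp$. It is feasible for $\Phi_{A,k}(0)$, and $\sigma_k(w)^2=w^\top R^Aw\ge\eta^*$. Together with (3), this gives $\Phi_{A,k}(0)\ge a_*$.

Suppose $k$ is not a sink, and let $R^{A\setminus\{k\}}w=0$. Then $G^{-1}w$ vanishes on the ancestral set $A\setminus\overline{\mathrm{de}}(k)$. By (2), applied to a reduced edge from $k$ inside $A$, it also vanishes at $k$. Hence $R^kw=0$, and so $\mathrm{null}(R^{A\setminus\{k\}})=\mathcal N_A$.

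Let $\Pi$ project onto $\mathcal N_A^\perp$. Any $W$ feasible for $\Phi_{A,k}(\tau_*)$ satisfies $\eta^*\|\Pi W\|_F^2\le n\tau_*^2$. Therefore
$$\sigma_k(W)=\sigma_k(\Pi W)\le\frac{\tau_*}{4\beta}\sqrt{n/\eta^*}=a_*/2.\qquad∎$$

### B.3 A depth-free eigenvalue bound

**Lemma 4.** *On $\mathcal C_n^{\rm F}$, every ancestral set $A$ and every unit vector $v$ supported on $A$ satisfy $\sum_{m\in A}v^\top S^mv\ge1/(64K^3)$.*

*Proof.* Number the nodes in a causal order, and let $\xi_m=\partial_v\log p_m(Z)$. We first show that $\mathbb E[\xi_m\mid Z_{<m}]=0$.

Let $\chi(z_{<m})$ be smooth with compact support. The function $\chi\,\partial_vp_m$ is integrable on $\mathbb R^m$, because $\mathbb E|\xi_m|<\infty$ and the density of $Z_{<m}$ is bounded below on the support of $\chi$. By (1),
$$\int\chi\,\partial_vp_m\,dz_{\le m}=-\int(\partial_v\chi)\,p_m\,dz_{\le m}=-\int\partial_v\chi\,dz_{<m}=0.$$
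Since $\chi$ is arbitrary, the conditional mean vanishes. In particular, the $\xi_m$ are orthogonal.

The density of $Z_A$ is $p_A=\prod_{m\in A}p_m$. Applying (1) to $(v^\top z)p_A$ gives $\mathbb E[(v^\top Z)\sum_{m\in A}\xi_m]=-1$. By Cauchy–Schwarz, orthogonality, Assumption 2(b), and (F),
$$1\le\mathbb E(v^\top Z)^2\sum_{m\in A}v^\top J^mv\le64K^3\sum_{m\in A}v^\top S^mv.\qquad∎$$

### B.4 A dimension-free margin

Assumption 2 gives $\|S^m\|,\|R^m\|\le C$ on $\mathcal C_n$.

**Lemma 5.** *For each $\theta\in(0,1)$ there is $t(\theta)\in(0,\theta]$, depending only on $\theta,K,\Delta,s$, with the following property on $\mathcal C_n^{\rm F}$. If $A$ is ancestral, $k\in A$, and $W$ is feasible for $\Phi_{A,k}(t(\theta))$, then*
$$\|V_i\|\le\theta\quad\text{for all }i\in A\setminus\overline{\mathrm{de}}(k).$$
*Moreover, $(K^{-3/2},t(\theta))$ is admissible whenever $\theta\le c$.*

*Proof.* Fix such an $i$, so that $B=\overline{\mathrm{an}}(i)\subseteq A\setminus\{k\}$. Regard $M=\sum_{m\in B}S^m$ as a matrix on $\mathbb R^B$, and extend vectors in $\mathbb R^B$ by zeros.

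Each node lies in at most $K+1$ of the sets $\overline{\mathrm{pa}}(m)$. Thus $M$ has at most $(K+1)^2$ nonzero entries per column, and $\|M\|\le(K+1)\max_m\|S^m\|$. With Lemma 4, this gives $\kappa_0I\preceq M\preceq\kappa_1I$ for constants $0<\kappa_0<\kappa_1$.

Set $P=I-M/\kappa_1$. For an integer $L\ge1$, let $u=\kappa_1^{-1}\sum_{l=0}^{L-1}P^le_i$. Then
$$e_i=Mu+P^Le_i,\qquad\|u\|\le1/\kappa_0,\qquad\|P^L\|\le(1-\kappa_0/\kappa_1)^L.$$
The vector $u$ has at most $(K+1)^{2L}$ nonzero entries. Hence $S^mu\ne0$ for at most $(K+1)^{2L+1}$ indices $m\in B$. For each of them,
$$\|u^\top S^mV\|\le\|(S^m)^{1/2}u\|\,\sigma_m(W)\le C\,t(\theta).$$
Since $\|V\|_F\le K$, it follows that
$$\|V_i\|\le C(K+1)^{2L+1}t(\theta)+K(1-\kappa_0/\kappa_1)^L.$$
Choose $L$ so that the second term is at most $\theta/2$. Then choose $t(\theta)\le\theta$ so that the first is too.

We turn to admissibility. For sinks, (3) gives $\Phi_{A,k}(0)\ge K^{-3/2}$. For a non-sink $k$, take a reduced edge $k\to j$ in $A$. The other parents of $j$ lie in $A\setminus\overline{\mathrm{de}}(k)$, so zeroing their rows in $V$ changes $\sigma_j(W)$ by at most $C\theta$. By (2),
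$$\|V_k\|\le\sqrt K\,(t(\theta)+C\theta)\le C\theta.$$
The rows of the parents of $k$ also have norm at most $\theta$. Hence $\sigma_k(W)\le C\theta$. For small $\theta$, both this bound and $t(\theta)$ are at most $K^{-3/2}/2$. ∎

## C Guarantees under bounded estimation noise

Consider the condition
$$|\hat\sigma_m(W)-\sigma_m(W)|\le\zeta\quad\text{for all }m\text{ and all probes }W. \tag{4}$$
With plain weights, it follows from $\max_m\|\hat d^m-d^m\|_{p_X}\le\zeta$, because $\sigma_m(W)=\|W^\top d^m\|_{p_X}$. With either choice of weights, it follows from $\max_m\|\hat R^m-R^m\|\le\zeta^2$.

**Lemma 6** (Bounded noise – Graph). *Assume (4).*

*(i) If $(a,\tau)$ is admissible and $\zeta\le\tau/3$, then Algorithm 1 returns every $\overline{\mathrm{an}}(j)$.*

*(ii) Suppose $0<b\le\sqrt\lambda\min_k|(G^{-1}w_k)_k|$, and $\zeta+\|R^j\|^{1/2}\|\hat w_k-w_k\|<b/2$ for all $j,k$. Then Algorithm 2 returns the transitive closure of $\mathcal G$.*

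*Proof.* (i) Let $A$ be ancestral, and note that $\zeta\le a/6$. For a sink $k$,
$$\hat\Phi_{A,k}(\tau/2)\ge\Phi_{A,k}(0)-\zeta\ge5a/6.$$
For a non-sink $k$,
$$\hat\Phi_{A,k}(\tau/2)\le\Phi_{A,k}(\tau)+\zeta\le2a/3.$$
Thus exactly the sinks pass the test, and $A$ stays ancestral. At termination, $j$ is its only sink, which forces $A=\overline{\mathrm{an}}(j)$.

(ii) An intervention on $k$ preserves the law of its non-descendants. Hence $G^{-1}w_k$ is supported on $\overline{\mathrm{de}}(k)$. If $j\notin\overline{\mathrm{de}}(k)$, this support misses $\overline{\mathrm{pa}}(j)$, so $\sigma_j(w_k)=0$. If $k\to j$ is reduced, (2) gives $\sigma_j(w_k)\ge b$.

The statistic $\hat\sigma_j(\hat w_k)$ differs from $\sigma_j(w_k)$ by less than $b/2$. The algorithm therefore draws all reduced edges, and draws no edge outside the transitive closure. ∎

**Lemma 7** (Bounded noise – Encoder). *Consider a model in $\mathcal C_n$ and a fixed constant $c_1>0$. Suppose a probe $W$ has $\sigma_k(W)\ge c_1$ and $\|V_i\|\le\theta$ for all $i\in\mathrm{pa}(k)$. Suppose also that $\|\hat R^k-R^k\|\le\epsilon\le\theta\le c$. Then a top left singular vector $h$ of $\hat R^kW$ satisfies*
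$$|(G^\top h)_k|\ge c,\qquad\|(G^\top h)_{[n]\setminus\overline{\mathrm{pa}}(k)}\|\le C\epsilon,$$
*where the constants may depend on $c_1$.*

*Proof.* Since $c_1\le\sigma_k(W)\le C(\|V_k\|+\theta)$, we have $\|V_k\|\ge c$ for small $\theta$. Let $g=G^{-\top}S^ke_k$, so that $c\le\|g\|\le C$. From $R^kW=G^{-\top}S^kV$ we obtain
$$\hat R^kW=gV_k+E,\qquad\|E\|\le C\theta.$$
Hence $\varsigma=\|\hat R^kW\|$ lies in $[c,C]$.

Let $y$ be the unit right singular vector paired with $h$. Then $\varsigma h=g\,(V_ky)+Ey$, which gives $|V_ky|\ge c$. Consequently,
$$\varsigma\,|(G^\top h)_k|\ge S^k_{kk}|V_ky|-C\theta\ge c.$$
Finally, $\varsigma G^\top h$ is within $K\epsilon$ of $S^kVy$, which is supported on $\overline{\mathrm{pa}}(k)$. ∎

## D Sample complexity upper bounds

### D.1 Proofs of Theorems 1 and 2

Theorem 1 follows from (4) and Lemmas 3 and 6(i).

For Theorem 2, let $\zeta\le a_*/2$ be the stated accuracy and fix $m$. Define $D:\mathbb R^n\to L^2(p_X)$ by $Dw=w^\top d^m$, and define $\hat D$ likewise. Then $\|\hat D-D\|\le\zeta$ and $\|D\|=\|R^m\|^{1/2}\ge a_*$.

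A top eigenvector of $\hat R^m=\hat D^*\hat D$ has the form $h=\hat D^*u/\|\hat D\|$ for a unit function $u$. The vector $G^\top D^*u=\mathbb E[u\nabla_z\log r_m]$ is supported on $\overline{\mathrm{pa}}(m)$. Therefore
$$\|(C_{\rm err})_m\|\le\frac{\|G\|\zeta}{a_*-\zeta}\le\frac{\epsilon}{\sqrt n},$$
and $\|C_{\rm err}\|\le\|C_{\rm err}\|_F\le\epsilon$. ∎

### D.2 Proof of Lemma 2

We first show that no accuracy is lost in passing from a function to its gradient correlation matrix. Write $\mathcal D(g)=\mathbb E[\|\nabla g\|^4+\|\nabla^2g\|_F^2]$.

**Lemma 8.** *On $\mathcal C_n$, suppose $g\in C^2$ and its first two derivatives grow at most polynomially, and $\mathcal D(g)\le C$. Then*
$$\|\mathbb E[\nabla g\nabla g^\top]-R^m\|\le C\|g-f_m\|_{p_X}.$$

*Proof.* Assumption 2 also gives $\mathcal D(f_m)\le C$. Put $h=g-f_m$. For unit vectors $v,w$,
$$v^\top\big(\mathbb E[\nabla g\nabla g^\top]-R^m\big)w=\mathbb E[\partial_vh\,\partial_wg]+\mathbb E[\partial_wh\,\partial_vf_m].$$
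Apply (1) to $h\,(\partial_wg)\,p_X$, with integrability supplied by Assumption 2(b). This gives
$$|\mathbb E[\partial_vh\,\partial_wg]|\le\|h\|_{p_X}\big(\|\partial_v\partial_wg\|_{L^2}+\|\partial_wg\|_{L^4}\|\partial_v\log p_X\|_{L^4}\big)\le C\|h\|_{p_X}.$$
The second term is bounded in the same way. ∎

It suffices to reach error $C\epsilon$ in Lemma 2 and then rescale $\epsilon$.

*Step 1: a finite class.* Let $\Psi$ consist of the functions $\mathbb R^\Delta\to[0,1]$ that obey the bounds in Assumption 2(c). Then $f_m(x)=\varphi(Ux)$ for some $\varphi\in\Psi$ and $U\in\mathbb R^{\Delta\times n}$ with $\|U\|\le K$. The rows of $U$ are rows of $G^{-1}$ or zero.

These matrices have a spectral norm $\epsilon$-net of size at most $(3K/\epsilon)^{\Delta n}$. In every environment, the $L^q$ norm of $\|U'X\|$ is at most $C\|U'\|q^3$ for any $U'\in\mathbb R^{\Delta\times n}$. By the mean value theorem and Cauchy–Schwarz, moving $U$ to a nearest net point changes $\varphi(UX)$ by at most $C\epsilon$ in $L^2$.

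Markov's inequality with $q=2\log\frac1\epsilon$ gives $\mathbb P(\|UX\|>\varrho)\le\epsilon^2$ for $\varrho=C\log^3\frac1\epsilon$ and every $\|U\|\le K$. The unit ball of $C^s([-1,1]^\Delta)$ has uniform $\epsilon$-entropy at most $C\epsilon^{-\Delta/s}$ [14, Theorem 2.7.1]. After rescaling, $\Psi$ therefore contains a uniform $\epsilon$-net on $[-\varrho,\varrho]^\Delta$ of log-cardinality at most $C\epsilon^{-\Delta/s}\log^C\frac1\epsilon$.

Combining the two nets gives a class $\mathcal F$ of functions $\varphi(Ux)$, independent of the model, with
$$\log|\mathcal F|\le C\Big(n\log\tfrac1\epsilon+\epsilon^{-\Delta/s}\log^C\tfrac1\epsilon\Big).$$
For each $m$, one member is within $C\epsilon$ of $f_m$ in $L^2$ under every environment. All members satisfy $\mathcal D(g)\le C$.

*Step 2: least squares.* For each $i\le N/2$, toss a fair coin $Y_i\in\{0,1\}$. Take sample $i$ of environment $m$ if $Y_i=1$, and of environment $0$ otherwise. The covariate has law $\bar p=(p_X+p_X^m)/2$, and the regression function is $f_m$. Let $\hat f$ minimize the empirical squared loss over $\mathcal F$.

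The excess loss $(Y-g)^2-(Y-f_m)^2$ is bounded by $1$ in absolute value. Its mean is $\|g-f_m\|^2_{L^2(\bar p)}$, and its second moment is at most four times its mean. By Bernstein's inequality, with probability $1-\delta/(2n)$, every empirical excess loss differs from its mean by at most half that mean plus $C\log(4n|\mathcal F|/\delta)/N$. For $N\ge N_0(\epsilon,\delta)$, this gives
$$\|\hat f-f_m\|_{p_X}^2\le2\|\hat f-f_m\|_{L^2(\bar p)}^2\le C\epsilon^2.$$

*Step 3: the matrix.* Write $\hat f(x)=\hat\varphi(\hat Ux)$ and $M=\mathbb E[(\nabla\hat\varphi\nabla\hat\varphi^\top)(\hat UX)]$. By Lemma 8, $\|\hat U^\top M\hat U-R^m\|\le C\epsilon$.

The $\Delta^2$ entries of $M$ are means of variables with variance at most $C$. Estimate them by medians of means on the unused observational samples. With probability $1-\delta/(2n)$, all errors are at most $C\sqrt{\log(n/\delta)/N}\le C\epsilon$. Projection onto the positive semidefinite cone does not increase the Frobenius error. Call the result $\hat M$, and set $\hat R^m=\hat U^\top\hat M\hat U$. A union bound over $m$ finishes the proof. ∎

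### D.3 Proofs of Theorems 3 and 4

*The class $\mathcal C_n^{\rm F}$.* Let $a=K^{-3/2}$. Fix a constant $\theta$ small enough for Lemma 5 and for Lemma 7 with $c_1=a/2$, and let $\tau=t(\theta)$. Apply Lemma 2 at the constant accuracy $\tau^2/9$, which costs $C(n+\log\frac1\delta)$ samples. Then (4) holds with $\zeta=\tau/3$, and Lemma 6(i) proves Theorem 3.

The probe $W^{(k)}$ is feasible for $\Phi_{\overline{\mathrm{an}}(k),k}(\tau)$ and has $\sigma_k(W^{(k)})\ge a-2\zeta\ge a/2$. Lemma 5 gives $\|V_i\|\le\theta$ for $i\in\mathrm{pa}(k)$. Applying Lemma 2 at accuracy $c\epsilon$, followed by Lemma 7, proves Theorem 4.

*The class $\mathcal C_n^{\rm M}$.* Here $K^{-2}\le\|\mu_k\|\le2K^2$, so $b=K^{-7/2}/2$ meets the first requirement of Lemma 6(ii).

We use the mean estimator of [15]. For any law with covariance $\Sigma$ and $N\ge C\log(2/\delta')$, its error is at most
$$C\sqrt{\big(\mathrm{tr}\,\Sigma+\|\Sigma\|\log(2/\delta')\big)/N}$$
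with probability $1-\delta'$. In every environment, $\|\Sigma\|\le C$. Hence, for a small constant $\theta$, a sample size $C(n+\log\frac1\delta)$ gives $\max_k\|\hat w_k-w_k\|\le\theta/K$ with probability $1-\delta/2$. Lemma 2, at constant accuracy and confidence $1-\delta/2$, and Lemma 6(ii) prove Theorem 3.

The vector $G^{-1}w_k$ vanishes on $\mathrm{pa}(k)$, so $\sigma_k(w_k)\ge b$. Thus $\hat w_k$ satisfies the hypotheses of Lemma 7 with $c_1=b/2$. Theorem 4 follows as before. ∎

### D.4 Proof of Proposition 1

We first approximate $f_m=\varphi(U\cdot)$ by a polynomial. Multiply $\varphi$ by a smooth cutoff of large radius. Then convolve it with a narrowly rescaled real Schwartz kernel of integral one and compact Fourier support. Both operations preserve a bound $C(1+\|u\|)^K$ on the first two derivatives. For scales depending only on $K,\Delta,s,\epsilon$, they change $f_m$ by at most $\epsilon/2$ in $L^2(\bar p)$.

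The resulting function is $\int e^{\mathrm i\xi^\top u}\mu(d\xi)$, where the support radius and total variation of $\mu$ are bounded by a constant $C_\epsilon$. Replace the exponential by its Taylor polynomial of degree $L$. By the sub-Gaussian moment bound, the $L^4$ errors in the function and its first two derivatives are at most $C_\epsilon^LL^{L/2}/(L-2)!$, after enlarging $C_\epsilon$. This tends to zero as $L\to\infty$.

We obtain a polynomial $g^*(x)$ with $\|g^*-f_m\|_{L^2(\bar p)}\le\epsilon$ and $\mathcal D(g^*)\le C$, where $C$ does not depend on $\epsilon$. Its degree and coefficients are bounded by some $L'=L'(K,\Delta,s,\epsilon)$.

Over all polynomials with degree and coefficients bounded by $L'$, minimize the empirical version of
$$\mathbb E_{\bar p}(Y-g)^2+\epsilon^2\mathcal D(g).$$
This is a convex program of polynomial size, and it involves only moments of degree at most $4L'$. By Chebyshev's inequality, polynomially many samples make the objective uniformly accurate to $\epsilon^2$, with probability $1-\delta/(4n)$. An $\epsilon^2$-approximate minimizer $\hat g$ then satisfies
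$$\|\hat g-f_m\|_{L^2(\bar p)}^2+\epsilon^2\mathcal D(\hat g)\le C\epsilon^2.$$
Lemma 8 applies to $\hat g$. The same empirical moments estimate $\mathbb E[\nabla\hat g\nabla\hat g^\top]$ to accuracy $\epsilon$. This replaces Lemma 2 in Appendix D.3.

At this sample size, sample means replace the estimator of [15]. The $O(n^3)$ semidefinite programs need only constant accuracy, since all inequalities used for them have constant slack. ∎

## E Sample complexity lower bounds

We use two standard testing inequalities [16, Chapter 2].

- **Two points.** If a test errs with probability at most $\delta$ under each of two laws, their Kullback–Leibler (KL) divergence is at least $\log\frac1{4\delta}$.
- **Fano.** If $M$ laws each have KL divergence at most $\kappa$ from a common law, the average probability of identifying the true one is at most $(\kappa+\log2)/\log M$.

### E.1 Proof of Theorem 5(i)

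*The models.* Consider graphs whose edges go from sources to sinks, with in-degree at most two and out-degree at most three. With $\rho=1/10$ and independent standard Gaussian $\xi_m$, let the observational and interventional mechanisms be
$$Z_m=\rho\sum_{i\in\mathrm{pa}(m)}Z_i+\xi_m,\qquad Z_m=2\rho\sum_{i\in\mathrm{pa}(m)}Z_i+(1+\rho)\xi_m.$$
Let $G=O(I-\rho\Gamma)$, where $\Gamma_{mi}=\mathbf 1\{i\to m\}$ and $O\in SO(n)$.

Assumptions 2(a,b) hold because $\|\Gamma\|\le\sqrt6$. Assumption 2(c) holds because $f_m$ is the logistic function of a fixed quadratic. The residual formula in Section 2 shows that $S^m$ has range $\mathrm{span}\{e_m,\sum_{i\in\mathrm{pa}(m)}e_i\}$. This implies Assumption 1, and this range contains that of $J^m$. There are only three local configurations, so 2(d) and (F) hold uniformly. The models therefore lie in $\mathcal C_n^{\rm F}$.

The observed laws are $\mathcal N(0,I)$ and $\mathcal N(0,I+OE_mO^\top)$. Here $E_m$ is supported on $\overline{\mathrm{pa}}(m)\times\overline{\mathrm{pa}}(m)$, depends only on $m$ and $\mathrm{pa}(m)$, and satisfies $\|E_m\|\le2\sqrt3\rho+3\rho^2<1/2$.

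*Confidence.* With $O=I$, the empty graph and a graph with one edge differ in one environment only. Their data have KL divergence at most $CN$, so $N\ge c\log\frac1\delta$. This also proves the claim for bounded $n$.

*Many graphs.* Let $t=\lfloor n/5\rfloor$. Take two groups of $t$ sources and three bijections between them. Give each of the $3t$ matched pairs its own common child, and leave the other nodes isolated. Each DAG is its own transitive closure.

A labeled multigraph on the $2t$ sources arises from at most $6^t$ triples of bijections. Hence the number of isomorphism classes is at least
$$\frac{(t!)^3}{6^t(2t)!}\ge\frac{t!}{24^t}.$$

*Little information.* Fix a graph and draw $O$ from Haar measure. Let $P$ be the resulting law of the data, and let $Q$ make all samples standard Gaussian. Gaussian integration gives
$$1+\chi^2(P\|Q)=\mathbb E_U\prod_m\det(I-E_mUE_mU^\top)^{-N/2},$$
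where $U$ is Haar distributed. Let $U^{(m)}$ be its principal block on $\overline{\mathrm{pa}}(m)$. Each determinant is at least
$$(1-\|U^{(m)}\|^2/4)^3\ge\exp(-\|U^{(m)}\|_F^2).$$
Let the vector $u$ list the at most $9n$ entries that occur in these blocks. Each occurs at most four times, so $1+\chi^2\le\mathbb E\exp(2N\|u\|^2)$.

Concentration on $SO(n)$ gives $\mathbb E\exp\langle B,U\rangle\le\exp(c_0\|B\|_F^2/n)$ for all matrices $B$, all $n\ge3$, and an absolute constant $c_0$ [17, Chapter 5]. With an independent standard Gaussian vector $g$, and $N\le n/(16c_0)$,
$$\mathbb E e^{2N\|u\|^2}=\mathbb Ee^{2\sqrt N\langle g,u\rangle}\le\mathbb Ee^{4c_0N\|g\|^2/n}\le2^{9n/2}.$$
Thus $\mathrm{KL}(P\|Q)\le4n$. Fano's inequality, applied to one graph from each class, bounds the success probability by $(4n+\log2)/\log(t!/24^t)$ for large $n$. This tends to zero, so $N\ge cn$ is necessary. ∎

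*An example with exponentially small $\eta^*$.* Modify the construction to have $n=2t-1$ nodes, with sources $1,\dots,t$. For $i<t$, let sink $t+i$ use $Z_{i+1}-2Z_i$ in place of the sum of its parents. The same checks place this model in $\mathcal C_n^{\rm F}$.

With plain weights, sum $S^m$ over source $1$ and all sinks. The range of the sum contains $e_1$, all $e_{t+i}$, and all $e_{i+1}-2e_i$, so the sum is nonsingular. Its quadratic form at $\sum_{i\le t}2^{i-t}e_i$ is $O(4^{-t})$. Since $G$ is well conditioned, $\eta^*=O(2^{-n})$.

### E.2 Proof of Theorem 5(ii)

Take the empty graph, $Z\sim\mathcal N(0,I)$, $Z^m\sim\mathcal N(e_m,I)$, and an orthogonal $G$. These models lie in both classes.

For a unit vector $v\perp e_1$, let $G_v$ rotate $e_1$ toward $v$ by the angle $\arcsin(5\epsilon)$, fixing the orthogonal complement of their plane. Nodewise recovery locates the line through $G_ve_1$ within angle $\epsilon$. If $\|v-v'\|\ge1/2$, the two lines form an angle of at least $5\epsilon/2$, so the estimator distinguishes $v$ from $v'$.

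The KL divergence between their data is $\frac N2\|G_v-G_{v'}\|_F^2\le CN\epsilon^2$. The pair $v,-v$ gives $N\ge c\epsilon^{-2}\log\frac1\delta$, which also covers bounded $n$. For large $n$, Fano's inequality on a $1/2$-separated set of $e^{cn}$ unit vectors gives $N\ge cn/\epsilon^2$. ∎

### E.3 Proof of Theorem 6

*A band-limited density.* Let $\mathrm{sinc}(y)=\sin(y)/y$. The function $\prod_{i\ge1}\mathrm{sinc}^2(y/(4i^2))$ is at most $Ce^{-c\sqrt{|y|}}$. Its Fourier transform is supported in $[-1,1]$, since $\sum_i1/(2i^2)<1$. Normalize it and convolve it with a standard Gaussian to obtain a density $\nu$.

This density is even, smooth, and positive, and its Fourier support lies in $[-1,1]$. A variable with law $\nu$ has $L^q$ norm at most $Cq^2$. Its score has a finite fourth moment, being minus the conditional mean of the Gaussian summand.

*Two models.* Put $l=n-2$ and $\psi(y,y')=1+\frac12\sin y\sin y'$. Both models have the observational density
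$$p_X(x)=\psi(x_l,x_{l+1})\,\psi(x_{l+1},x_n)\prod_{i=1}^n\nu(x_i).$$
Model I sets $(Z_l,Z_{l+1})=(X_l,X_{l+1})$, and Model II sets $(Z_l,Z_{l+1})=(X_{l+1},X_l)$. Both set
$$Z_n=X_n,\qquad Z_j=X_j+Z_{j+1}/2\quad(j=l-1,\dots,1).$$

The sequence $Z_l,\dots,Z_1$ is a Markov chain, and hence so is $Z_1,\dots,Z_l$. Given the earlier variables, $Z_{l+1}$ has density $\nu(\cdot)\psi(Z_l,\cdot)$, and $Z_n$ has density $\nu(\cdot)\psi(X_{l+1},\cdot)$.

We may therefore take $\mathrm{pa}(j)=\{j-1,j-2\}\cap[n]$ for $j\le l$, and $\mathrm{pa}(l+1)=\{l\}$. The parent of $n$ is $l+1$ in Model I and $l$ in Model II. The graphs have one and two sinks, respectively, so their transitive closures are not isomorphic.

*The interventions.* Let $Y_1=Z_1$, and let $Y_j=Z_{j-1}-Z_j/2=X_{j-1}$ for $2\le j\le l$. Define $q_m=r_mp_m$ through
$$r_1=1+\tfrac12\sin Y_1,\qquad r_j=\psi(4Y_j,Y_{j-1})\quad(2\le j\le l),$$
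$$r_{l+1}=1/\psi(X_l,X_{l+1}),\qquad r_n=1/\psi(X_{l+1},X_n).$$
The function $q_1$ is a density by symmetry, and $q_{l+1}=q_n=\nu$.

For $2\le j\le l$, the variable $Y_{j-1}$ is a function of the parents of $j$. It thus suffices to show that $\mathbb E[\sin4Y_j\mid Z_{j-1}]=0$. We have $Z_{j-1}=Y_j+Z_j/2$ with independent summands. The function $\nu(y)\sin4y$ has Fourier support in $\{3\le|\xi|\le5\}$, whereas the density of $Z_j/2$ has Fourier support in $[-2,2]$. Their convolution vanishes identically, as required.

*Regularity.* We have $\|G\|\le3/2$ and $\|G^{-1}\|\le2$, which gives Assumption 2(a). Every observed density is at most $C\prod_i\nu(x_i)$. The score of $p_X$ differs from the score of this product by a vector of bounded norm. For independent symmetric $\xi_i$ and $q\ge2$, the Khintchine and Minkowski inequalities give
$$\Big\|\sum_iv_i\xi_i\Big\|_{L^q}\le C\sqrt q\,\|v\|\max_i\|\xi_i\|_{L^q}.$$
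These facts prove 2(b). Each $f_m$ has bounded derivatives, which proves 2(c).

For $2\le j\le l$, put $\alpha=\cos4Y_j\sin Y_{j-1}$ and $\alpha'=\sin4Y_j\cos Y_{j-1}$. Then $\partial_{z_j}r_j=-\alpha$. The derivative in either parent is a combination of $\alpha$ and $\alpha'$ with a nonzero coefficient on $\alpha'$. For the last two nodes, the two derivatives are $\cos y\sin y'$ and $\sin y\cos y'$ times a common nonvanishing factor. These pairs are linearly independent on every open set, so Assumption 1 holds.

Only finitely many local formulas occur. The one or two variables in each formula have a density bounded below on $[-1,1]$ or $[-1,1]^2$, uniformly in $n$. For $Y_1$ and $(Y_2,Y_1)$, this holds because $Z_1$ and $Z_2$ are each a $\nu$ variable plus an independent variable of bounded variance. The other cases are immediate. The Gram matrices defining $\lambda$ are therefore bounded below uniformly, which proves 2(d).

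*Indistinguishability.* As functions of $x$, the ratios $r_m$ with $m\ge3$ coincide in the two models. Moreover,
$$Y_1=\sum_{j<l}2^{1-j}X_j+2^{1-l}Z_l.$$
Hence $r_1$ and $r_2$ each differ between the models by at most $2^{-l}|x_l-x_{l+1}|$. Both ratios are at least $1/2$, so the $\chi^2$ divergence in each of these two environments is at most $C4^{-n}$. The KL divergence between the full data sets is then at most $CN4^{-n}$. The two-point inequality gives $N\ge c\,4^n\log\frac1\delta$. ∎
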